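# Encoding Fuzzy Tree Automata of Small Width and Precision Into $m^{r/(r+1)+o(1)}$ Recursive Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gori and Petrosino encode a fuzzy tree automaton in one layer of high-order sigmoid recursive neurons by determinizing it and using one neuron for each of the resulting $m$ states. We show that, for fixed maximum rank $r$, the same kind of layer needs only $m^{r/(r+1)+o(1)}$ neurons. The encoding is stable for any prescribed weight strength and over any alphabet. The original linear output can be kept when the acceptance degrees have $m^{o(1)}$ values or binary digits. We also encode nondeterministic max–min automata directly. If there are $m$ states, at most $s$ of them active at once, and $k$ membership degrees, then $(s\log 2k)^{O(1)}m^{r/(r+1)+o(1)}$ recursive neurons suffice, followed by a constant-depth threshold output stage. Finally, the exponent $r/(r+1)$ for the total number of neurons is optimal among networks with arbitrary real weights that tolerate inverse-polynomial signal errors.**

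***Index Terms*—Fuzzy tree automata, high-order networks, knowledge representation, node complexity, recursive neural networks, stability.**

## I. Introduction

Knowledge about structured patterns often comes as graded rules, which say how parts combine into a whole and how well they fit. Fuzzy tree automata express such rules, and recursive neural networks process the same trees numerically. Injecting an automaton into a network gives learning an informed starting point. The cost of doing so is measured first of all by the number of neurons.

Omlin and Giles [18] proved that second-order recurrent networks encode finite automata stably with one neuron per state, and fuzzy string automata were treated in [19]. Carrasco and Forcada [6] gave stable encodings of deterministic tree automata. Gori and Petrosino [11] convert a nondeterministic fuzzy tree automaton of rank $r$ into a deterministic one. Their main result [11, Thms. 2 and 3] encodes its $m$ states in $m$ sigmoid neurons of order $r+1$, with weights in $\{-H,0,H\}$ and biases $-H/2$, provided that $H$ satisfies fixed-point inequalities depending on $m$.

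Two other approaches to size are known. Crisp nondeterministic automata can be encoded without determinization [7], [9]. Using one neuron per nondeterministic state for each of the $k$ cuts of a fuzzy automaton gives $mk$ neurons. Alternatively, several threshold layers or time steps can be spent on each symbol. This gives $O(\sqrt m)$ neurons for deterministic string automata over a fixed alphabet [13], [14], improving on [2], and about $\sqrt{|\Sigma|m^r}$ neurons for trees over $\Sigma$ [10]. For $r\ge2$, none of these bounds is sublinear in the number of states.

This paper obtains sublinear bounds with the recursive layer of [11]. For fixed $r$ and any fixed $H>0$, we prove the following.

1) A deterministic automaton whose acceptance degrees have $m^{o(1)}$ values or binary digits has a stable encoding with $m^{r/(r+1)+o(1)}$ neurons and a linear output (Theorem 1). For binary trees, $m$ becomes $m^{2/3+o(1)}$.
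2) A nondeterministic fuzzy automaton with at most $s$ simultaneously active states has a stable encoding with $(s\log 2k)^{O(1)}m^{r/(r+1)+o(1)}$ recursive neurons. Here a constant-depth threshold network is applied once, at the root (Theorem 2).
3) For networks that tolerate inverse-polynomial errors, the exponent $r/(r+1)$ for the total size cannot be lowered, and a polynomial dependence on $s$ is necessary (Theorem 3).

The constructions combine classical tools: Bloom filters [5], decoding of polynomials along random lines [4], used for load balancing as in batch codes [15], superimposed codes [16], and look-ahead evaluation of recurrences [17]. Sharing neurons among many sparsely active features is also the idea behind computation in superposition in feedforward networks [1], [12]. The difficulty here is that a single layer must both evaluate an arbitrary transition table and leave the result in a form that the same layer can read.

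Section II recalls fuzzy tree automata. Section III presents the encodings, and Section IV proves their stability. Section V gives lower bounds, and Section VI concludes.

## II. Fuzzy Tree Automata

### A. Basic Background

Throughout, $r\ge1$ and $H>0$ are fixed, and unspecified constants depend only on them. We write $[P]$ for the truth value of a statement $P$, and

$$E(x)=\exp\sqrt{\ln x\,\ln\ln x}=x^{o(1)} .$$

Let $\Sigma$ be a finite alphabet with ranks at most $r$. Missing children are filled with the empty tree $\bot$, so every nonempty tree has the form $t=a(t_1,\dots,t_r)$.

*Definition 1:* A *nondeterministic fuzzy frontier-to-root tree automaton* (NFFRTA) $\mathcal A$ consists of a set $K$ of $m\ge3$ states, a nil state $q_0\in K$, transition degrees $\mu_a:K^r\times K\to[0,1]$ for $a\in\Sigma$, and final degrees $\varphi:K\to[0,1]$. Put $x_\bot(q)=[q=q_0]$ and

$$x_t(q)=\max_{\tau=(q_1,\dots,q_r)}\min\{\mu_a(\tau,q),x_{t_1}(q_1),\dots,x_{t_r}(q_r)\}. \tag{1}$$

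The *acceptance degree* of $t$ is $\mu_{\mathcal A}(t)=\max_q\min\{x_t(q),\varphi(q)\}$.

We denote by $k$ the number of distinct positive numbers among $1$ and the values of $\mu$ and $\varphi$.

*Definition 2:* The states *active* at $t$ form the set $A(t)=\{q:x_t(q)>0\}$. The *width* of $\mathcal A$ is $s=\max_t|A(t)|$.

A deterministic fuzzy automaton has width one, and every automaton has width at most $m$.

### B. Deterministic Automata

A *deterministic* automaton (DFRTA) is one with $\mu_a(\tau,q)=[q=\delta_a(\tau)]$ for maps $\delta_a:K^r\to K$. Its final degrees may still be fuzzy. Every NFFRTA is equivalent to a DFRTA whose states are the vectors $x_t$. There are at most $(k+1)^m$ such vectors, and the network of [11] has one neuron for each state of an equivalent DFRTA.

## III. Encoding of Fuzzy Tree Automata in High-Order Recursive Networks

### A. Recursive Networks: Background

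A network has $N$ *state neurons* and a frontier vector $X_\bot\in\{0,1\}^N$. With one-hot input symbols, the dynamics of order $r+1$ at $t=a(t_1,\dots,t_r)$ is

$$X_{i,t}=\sigma\Big(\theta_i+\sum_{j_1,\dots,j_r}W_{i,j_1,\dots,j_r,a}\,X_{j_1,t_1}\cdots X_{j_r,t_r}\Big),\qquad \sigma(x)=\frac1{1+e^{-x}}. \tag{2}$$

The network is *$H$-programmed* if all weights in (2) lie in $\{-H,0,H\}$ and all biases equal $-H/2$.

At the root, the signals are rounded to $0$ or $1$. An *output stage*, which is a feedforward network of first-order threshold units, may then be applied. The output is a linear combination of the rounded signals and the values of these units. The architecture of [11] is the case with no threshold units.

*Definition 3:* In an *$\varepsilon$-run*, every value computed by (2) is replaced by an arbitrary number in $[0,1]$ within $\varepsilon$ of it. A network *encodes $\mathcal A$ with tolerance $\varepsilon$* if every $\varepsilon$-run on every nonempty tree $t$ outputs $\mu_{\mathcal A}(t)$. The encoding is *stable* if this holds for $\varepsilon=1/(4rN^r)$, and all these runs stay coordinatewise within $2\varepsilon$ of Boolean vectors that depend only on the current subtree.

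We shall design Boolean dynamics first. A *form* is an integer polynomial in $r$ vectors of variables, in which each monomial contains at most one variable from each vector.

*Definition 4:* Let $Q\ge2$ be an integer. A *$Q$-system with $G$ units* assigns a vector $\xi(t)\in\{0,1\}^G$ to every tree, including $\bot$, subject to the following condition. For each unit $g$ and symbol $a$ there are a form $S_{g,a}$, with coefficients of absolute value less than $Q$, and a set $Y_{g,a}$ such that, for all $t=a(t_1,\dots,t_r)$, the number $S=S_{g,a}(\xi(t_1),\dots,\xi(t_r))$ satisfies

$$0\le S<Q,\qquad \xi_g(t)=[S\in Y_{g,a}].$$

A unit may also be any Boolean function of $e$ such forms $S_0,\dots,S_{e-1}$. They can be merged into $\sum_iQ^iS_i$, at the cost of replacing $Q$ by $Q^e$.

*Lemma 1:* For every $Q$-system with $G$ units there are an $H$-programmed network with $N=O(GQ^2\log(GQ))$ state neurons and vectors $y(t)\in\{0,1\}^N$ such that:

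1) for $\varepsilon=1/(4rN^r)$, every $\varepsilon$-run is within $2\varepsilon$ of $y(t)$ at every subtree $t$;
2) each $\xi_g(t)$ is a fixed linear combination of the coordinates of $y(t)$.

The proof is given in Section IV.

### B. Encoding of Transition Tables

One might represent a state by one-hot codes of a few hash values. This fails for a simple reason. When $r=2$, a row $\delta_a(q,\cdot)$ may take two values in an arbitrary pattern. With the first child fixed, a neuron is a first-order unit with $N$ inputs, and it cannot realize all patterns on $m$ states when $N+1<m$. We therefore give each value many codewords, which spread the work over all neurons and share one linear decoder modulo a prime.

Let $s\le m$ and $b$ be positive integers, and put $c=(2r+1)(r+1)$. By Bertrand's postulate, choose primes $\kappa$ and $p$ with

$$1\le\frac{\kappa}{\max\{2m^{r/(r+1)},\,b,\,\kappa_0\}}\le2,\qquad 1\le\frac{p}{(sb)^cE(\kappa)}\le2, \tag{3}$$

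where $\kappa_0$ is a sufficiently large constant. Put

$$L=\lceil\log_2(m^rp^5\kappa)\rceil+1 .$$

Since $m,s,b\le\kappa^2$, we have $L=O(\log\kappa)$. The function $E(\kappa)$ outgrows every power of $\log\kappa$, so $L<\min\{\kappa,p\}$. Also,

$$\kappa\,p^{O(1)}\le(sb)^{O(1)}\,m^{r/(r+1)}E(m)^{O(1)}. \tag{4}$$

*Lemma 2:* There are a set $Z$ with $|Z|\le p^5\kappa$, divided into $p-1$ parts, and vectors $\Phi_z\in\mathbb F_p^\kappa$ for $z\in Z$, with the following property. Every $v\in\mathbb Z_\kappa$ has a probability distribution on subsets $\gamma\subseteq Z$, called its *codewords*, such that:

1) every codeword has exactly one element in each part;
2) $\sum_{z\in\gamma}\Phi_z$ is the $v$th unit vector;
3) $\Pr[z\in\gamma]\le1/\kappa$ for every $z\in Z$.

*Proof:* Let $n$ be the least integer with $\binom{p-2+n}{n}\ge\kappa$. This binomial coefficient is the dimension of the space of polynomial functions on $\mathbb F_p^n$ of total degree at most $p-2$. Hence $p^n\ge\kappa$, and there are points $u_v$ and such polynomials $\pi_v$, for $v\in\mathbb Z_\kappa$, with $\pi_w(u_v)=[w=v]$.

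Let $Z=\mathbb F_p^*\times\mathbb F_p^n$, divided according to the first coordinate, and let $\Phi_{(\lambda,u)}=(-\pi_w(u))_w$. For a uniformly random $\omega\in\mathbb F_p^n$, take

$$\gamma=\{(\lambda,u_v+\lambda\omega):\lambda\in\mathbb F_p^*\}.$$

Properties 1) and 3) are immediate. A univariate polynomial of degree at most $p-2$ sums to zero over $\mathbb F_p$. Applying this to $\lambda\mapsto\pi_w(u_v+\lambda\omega)$ gives 2).

To bound $|Z|$, note that $\binom{p-2+j}{j}\ge p^j/(2\,j!)$ for all $j\ge0$. Put $n_0=\lceil2\ln\kappa/\ln p\rceil$. For large $\kappa_0$ we have $n_0\le\ln\kappa$ and $2n_0\le\sqrt p$. Thus

$$p^{n_0}/(2\,n_0!)\ge(p/2n_0)^{n_0}\ge p^{n_0/2}\ge\kappa,$$

and $n\le n_0$. Since $(\ln p)^2\ge\ln\kappa\ln\ln\kappa$, it follows that

$$(n-1)!\le(\ln\kappa)^{2\ln\kappa/\ln p}\le p^2 .$$

Minimality of $n$ gives $p^{n-1}<2(n-1)!\,\kappa$. Therefore $|Z|<p^{n+1}\le2p^4\kappa\le p^5\kappa$. ∎

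We store a codeword as its indicator vector in $|Z|$ units. By 2), every function $f:\mathbb Z_\kappa\to\mathbb F_p$ has a *decoder*: a homogeneous linear form, with coefficients in $\{0,\dots,p-1\}$, that is congruent to $f(v)$ modulo $p$ on every codeword of $v$. By 1), the sum of the units in the first part equals $1$ on a codeword and $0$ on the empty set.

Next, embed $K$ in $\mathbb Z_\kappa\times\{0,\dots,\lceil m/\kappa\rceil-1\}$ and define

$$h_l(v,v')=v+lv'\bmod\kappa,\qquad l=1,\dots,L .$$

By (3), $\lceil m/\kappa\rceil^r\le\kappa/2$. Each fiber of $h_l$ has at most $\lceil m/\kappa\rceil$ states, and two distinct states collide for at most one $l$. We apply $h_l$ to tuples coordinatewise.

*Lemma 3:* Let $v$ be a partial map from $K^r$ to $\mathbb Z_\kappa$. There are codewords $\gamma(\tau)$ of $v(\tau)$, with $\gamma(\tau)=\emptyset$ where $v$ is undefined, and tables $T_{z,l}:\mathbb Z_\kappa^r\to\{0,1\}$ such that, for all $\tau$ and $z$,

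$$z\in\gamma(\tau)\iff\sum_{l=1}^LT_{z,l}(h_l(\tau))=L. \tag{5}$$

*Proof:* Draw the codewords independently. Put $T_{z,l}(w)=1$ exactly when $z\in\gamma(\tau')$ for some $\tau'$ with $h_l(\tau')=w$. The forward implication always holds.

If the converse fails at $(\tau,z)$, then each of the $L$ sets

$$\{\tau'\ne\tau:h_l(\tau')=h_l(\tau)\}$$

contains a tuple whose codeword includes $z$. Each set has at most $\kappa/2$ elements, so each of these events has probability at most $1/2$. The sets are pairwise disjoint, because distinct tuples collide for at most one $l$. The events are therefore independent. The probability of any failure is at most $m^r|Z|2^{-L}<1$. ∎

A single form performs the test (5). Let $\tau=(q_1,\dots,q_r)$. Suppose that we have linear forms $D^i_{l,w}$ in the units of the $i$th child with

$$D^i_{l,w}\equiv o_i\,[h_l(q_i)=w],\qquad o_i\not\equiv0\pmod p. \tag{6}$$

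Define the *lookup form*

$$B_z=\sum_{l=1}^L\ \sum_{w\in\mathbb Z_\kappa^r}T_{z,l}(w)\prod_{i=1}^rD^i_{l,w_i},$$

expanded and with its coefficients reduced into $\{0,\dots,p-1\}$. Since $L<p$, Lemma 3 gives

$$z\in\gamma(\tau)\iff B_z\equiv L\,o_1\cdots o_r\pmod p. \tag{7}$$

If at most $p^3$ of the units read from each child equal $1$, then

$$0\le B_z<p^{3r+1}, \tag{8}$$

whether or not (6) holds. This small range is what makes reduction modulo $p$ cheap in Lemma 1.

### C. Encoding of Deterministic Automata

*Theorem 1:* Let $\mathcal A$ be a DFRTA with $m$ states over any alphabet. Suppose that every final degree is a subset sum of $d\ge1$ given reals $\rho_1,\dots,\rho_d$. Then $\mathcal A$ has a stable $H$-programmed encoding with no threshold units and at most

$$d\,m^{r/(r+1)}E(m)^C$$

state neurons, where $C$ depends only on $r$ and $H$.

In particular, $d$ can be the number of positive final degrees, or their common number of binary digits.

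*Proof:* We may assume $d\le m$. Take $s=b=1$ in (3), and fix a subset sum for each final degree. For each symbol $a$, apply Lemma 3 to the following $L+d$ maps:

- for $l\le L$, the map $\tau\mapsto h_l(\delta_a(\tau))$;
- for $e\le d$, the map that equals $0$ if $\rho_e$ occurs in the sum for $\varphi(\delta_a(\tau))$, and is undefined otherwise.

If the children of $t=a(t_1,\dots,t_r)$ reach the tuple $\tau$, let $\xi(t)$ consist of the $L+d$ sets chosen for $(a,\tau)$. Let $\xi(\bot)$ consist of any codewords of $h_1(q_0),\dots,h_L(q_0)$ and $d$ empty sets.

Decoders on the first $L$ codewords of each child satisfy (6) with $o_i=1$. These codewords contain $L(p-1)\le p^3$ ones. By (7) and (8), $\xi$ is a $p^{3r+1}$-system with $(L+d)|Z|$ units. Lemma 1 and (4) give the stated size.

For the output, sum the first part of the $(L+e)$th set, multiply by $\rho_e$, and add over $e$. The result is $\mu_{\mathcal A}(t)$, and it is linear in $\xi(t)$. It is therefore linear in the rounded root vector $y(t)$. ∎

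### D. Encoding of Nondeterministic Fuzzy Automata

Let $\mathcal A$ have width $s$. Label its degrees by $b$-bit integers, injectively and in increasing order, with $0$ labeled by $0$. Use these $s$ and $b$ in (3). Give the states distinct names of $\nu=\lceil\log_2m\rceil$ bits. We first track which rules are in use, and then compute their degrees.

*1) Tracking the active rules:* For each $a$ and $\tau$, order the *targets* $q$ with $\mu_a(\tau,q)>0$. A rule $(\tau,q)$ is *active* at $t=a(t_1,\dots,t_r)$ if $q$ is such a target and every *source* $q_i$ of $\tau$ lies in $A(t_i)$. The targets of the active rules form $A(t)$, so their tuples have at most $s$ targets each. By convention, all children of $\bot$ are $\bot$, and its only active rule is $((q_0,\dots,q_0),q_0)$, with degree $1$.

Choose sets $P_1,\dots,P_F\subseteq K$, with $F=O(s^2\log m)$, such that whenever $q\in A\subseteq K$ and $|A|\le s$, some $P_f\cap A$ equals $\{q\}$. Such a family is a superimposed code [16]. To see that it exists, include each state independently with probability $1/(s+1)$. One set isolates a given pair $(q,A)$ with probability at least $1/(3(s+1))$, and there are at most $m^s$ pairs. Hence any $F>3s(s+1)\ln m$ suffices.

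The *message* of a rule $(\tau,q)$ under $a$ is the following list of $\Lambda$ elements of $\mathbb Z_\kappa$:

- the values $h_1(q),\dots,h_L(q)$;
- the bits $[q\in P_f]$ and $[q\in P_f\text{ and digit }e\text{ of }q\text{ is }\eta]$, for all $f\le F$, $e\le\nu$ and $\eta\in\{0,1\}$;
- the bits of its *description*, which consists of the names of $q_1,\dots,q_r,q$ and the labels of the rule's degree and of $\varphi(q)$.

A *register* is a tuple $\alpha=(f_1,\dots,f_r,j)$ with $f_i\le F$ and $j\le s$. There are $R=F^rs$ registers. We have $R^{r+1}=O(s^c\log^{r(r+1)}\kappa)$ and $\Lambda=O(s^2\log^2\kappa+b)$. For large $\kappa_0$, (3) therefore gives

$$R^{r+1}<p,\qquad\Lambda<p,\qquad2r\nu<p. \tag{9}$$

The register $\alpha$ is *good* at $t=a(t_1,\dots,t_r)$ if each $P_{f_i}\cap A(t_i)$ is a singleton $\{q_i\}$ and $\tau=(q_1,\dots,q_r)$ has a $j$th target $q$. It then *holds* the rule $(\tau,q)$, and its *state* is $q$. At $\bot$, one fixed register $\alpha_0$ is declared good and holds the active rule. Good registers hold only active rules, and by the choice of the $P_f$ every active rule is held by one. Thus the states of the good registers at $t$ are exactly the elements of $A(t)$.

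We introduce two kinds of units and prescribe their values at $t=a(t_1,\dots,t_r)$.

*Blocks.* The register $\alpha=(f_1,\dots,f_r,j)$ has one block of $\Lambda|Z|$ units for each tuple $(\beta_1,\dots,\beta_r)$ of registers. The block is *occupied* if each $\beta_i$ is good at $t_i$ with a state $q_i\in P_{f_i}$, and $\tau=(q_1,\dots,q_r)$ has a $j$th target $q$. It then contains codewords of the message of $(\tau,q)$. These are chosen by Lemma 3, applied separately for each $a$, each $j$ and each message position. Otherwise the block is zero.

*Census units.* The unit $(i,f,e,\eta)$ equals $1$ exactly when some state in $P_f\cap A(t_i)$ has digit $\eta$ in position $e$.

At $\bot$, only one block is occupied. It belongs to $\alpha_0$ and contains any codewords of the message of the active rule. The census units at $\bot$ equal $[\eta=0]$.

*Lemma 4:* At every tree, the occupied blocks describe exactly the active rules, possibly with repetitions. The blocks and census units form a $p^{O(1)}$-system with $\kappa p^{O(1)}$ units.

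*Proof:* The states of the good registers at $t_i$ form $A(t_i)$. Hence every occupied block describes an active rule. For the same reason, a good register has at least one occupied block, and by the singleton condition all its occupied blocks describe the rule it holds. At $\bot$ these facts hold by definition. This proves the first assertion.

Let $o_\alpha$ be the number of occupied blocks of $\alpha$. By property 1) of Lemma 2 it is a linear form in the units. Let $\chi_\alpha$ be the sum of the census units $(i,f_i,e,\eta)$ over all $i,e,\eta$. We claim that

$$\alpha\text{ is good}\iff o_\alpha>0\text{ and }\chi_\alpha=r\nu. \tag{10}$$

At $\bot$ this is immediate. Elsewhere, $o_\alpha>0$ implies that all the sets $P_{f_i}\cap A(t_i)$ are nonempty. A nonempty set contributes $\nu$ to $\chi_\alpha$ if it is a singleton, and more otherwise. If all are singletons, an occupied block shows that the $j$th target exists. This proves one direction, and the other follows from the first paragraph.

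Fix a message position and a function $f$, and sum its decoder over the blocks of a good register $\alpha$. The result is congruent to $o_\alpha f(v)$, where $v$ is the entry in that position of the message of the rule held. By (9), $0<o_\alpha<p$.

Now consider a unit in the block of $\alpha$ indexed by $(\beta_1,\dots,\beta_r)$. By (10), two linear forms in the $i$th child determine whether $\beta_i$ is good. If it is, a third, a summed decoder, determines whether its state lies in $P_{f_i}$. If any of these tests fails, the unit is $0$. Otherwise, summed decoders satisfy (6) with $o_i=o_{\beta_i}$, and (7) determines the unit. This includes the case of a missing $j$th target, where $\gamma(\tau)=\emptyset$. So the unit is a function of $3r+1$ forms.

For the census unit $(i,f,e,\eta)$, sum the decoder of the corresponding message bit over all blocks of the $i$th child. The result is congruent to the number of occupied blocks in which this bit is $1$. That number is less than $p$, and it is positive exactly when the census unit must be $1$.

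By (9), the blocks at any tree contain fewer than $p^3$ ones. All the forms above therefore have coefficients and values in $\{0,\dots,p^{3r+1}-1\}$. The number of units is $R^{r+1}\Lambda|Z|+2rF\nu=\kappa p^{O(1)}$. ∎

*2) Computing the degrees:* Taking maxima and minima of binary labels requires several layers, whereas each vertex provides only one. We let this computation lag a constant number of levels behind the current vertex.

Let $\mathrm{Rec}(t)$ be the array with one entry per block, giving its occupancy bit and its description. Let $\mathrm{Val}(t)$ give, for each occupied entry with target $q$, the label of $x_t(q)$. Unoccupied entries of both arrays are zero. Each bit of $\mathrm{Rec}(t)$ is a function of one linear form in the blocks at $t$, with values less than $p^2$. For an address $w\in\{1,\dots,r\}^*$, let $t|w$ be the subtree at $w$, which may be $\bot$.

*Lemma 5:* There is an absolute constant $c_0$ with the following property. For each fixed $u\ge1$, a circuit of depth $c_0$ computes $\mathrm{Val}(t)$ from the arrays $\mathrm{Rec}(t|w)$ with $|w|\le u$ and $\mathrm{Val}(t|w)$ with $|w|=u$. It has $p^{O(1)}$ AND, OR and NOT gates of unbounded fan-in, where the exponent may depend on $u$.

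*Proof:* A *selection* picks one entry at every address of length at most $u$. It is *consistent* if all its entries are occupied and, for $|w|<u$, the $i$th source at $w$ equals the target at $wi$. Its *value* is the minimum of the labels of the rule degrees at the addresses with $|w|<u$ and of the $\mathrm{Val}$ entries at those with $|w|=u$.

Expand (1) $u$ times, keeping only active rules, and distribute minima over maxima. This shows that the label of $x_t(q)$, for $q\in A(t)$, is the largest value of a consistent selection whose root entry has target $q$.

There are at most $p^{1+r+\dots+r^u}$ selections, and they can be treated in parallel. Equality and comparison of binary numbers have polynomial-size circuits of constant depth [8]. So do the minimum and maximum of a list: compare all pairs, mark the extremal numbers, and take the bitwise OR of those marked. The depth does not depend on the length of the list, and hence not on $u$. ∎

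Fix $u=c_0+1$. Arrange this circuit in layers $1,\dots,u$, inserting copies where needed. Layer $1$ consists of the inputs, every gate reads only the preceding layer, and layer $u$ contains the result. For every address $w$ with $1\le|w|\le u$, add units whose prescribed values at $t$ are

$$\mathrm{Rec}(t|w),\quad\text{and layer }|w|\text{ of the circuit evaluated for }t|w. \tag{11}$$

In particular, $\xi(t)$ contains $\mathrm{Val}(t|w)$ for $|w|=u$. It thus contains every input of the circuit for $t$ itself, except for $\mathrm{Rec}(t)$, which can be decoded from its blocks.

*Theorem 2:* Let $\mathcal A$ be an NFFRTA over any alphabet, with $m$ states, width $s$ and $k$ positive degrees. Put $b=\lceil\log_2(k+1)\rceil$ and

$$N_0=(sb)^C\,m^{r/(r+1)}E(m)^C ,$$

where $C$ is a suitable constant depending only on $r$ and $H$. Then $\mathcal A$ has a stable $H$-programmed encoding with at most $N_0$ state neurons and a constant-depth output stage of at most $N_0+k$ threshold units.

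If all degrees are multiples of $2^{1-b}$ for some integer $b\ge1$, the same holds with this $b$ and at most $N_0$ threshold units.

*Proof:* We check that adding the units (11) to those of Lemma 4 still gives a $p^{O(1)}$-system. Write $w=iw'$, so that $t|w=t_i|w'$.

- If $w'$ is nonempty, then $\xi(t_i)$ contains $\mathrm{Rec}(t_i|w')$ and layer $|w|-1$ of the circuit for $t_i|w'$. Each new unit is a copy or a gate, and is determined by the sum of its inputs.
- If $w'$ is empty, each new unit is an input bit of the circuit for $t_i$. It is either a unit of $\xi(t_i)$ or a bit of $\mathrm{Rec}(t_i)$, so one linear form determines it.

The system has $\kappa p^{O(1)}$ units. Lemma 1 and (4) give the bound on the state neurons.

At the root, $\xi(t)$ is linear in the rounded signals. Any function of a linear form $S$ with values in $\{0,\dots,p^2-1\}$ is a linear combination of the threshold units $[S\ge j]$, $0\le j<p^2$. Hence two threshold layers with $p^{O(1)}$ units produce all inputs of the circuit for $t$, which then yields $\mathrm{Val}(t)$.

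The label of $\mu_{\mathcal A}(t)$ is the maximum, over the occupied entries, of the minimum of the $\mathrm{Val}$ entry and the label of the final degree. This takes constant further depth and $p^{O(1)}$ gates. Finally, $k$ units test for the $k$ positive labels, and the output weights are the corresponding degrees.

If the degrees are multiples of $2^{1-b}$, label a degree $\rho$ by $2^{b-1}\rho$. The output is then linear in the bits of the label, and the last $k$ units are unnecessary. ∎

*Corollary 1:* With an output stage as in Theorem 2, every NFFRTA has a stable $H$-programmed encoding with $(m\log2k)^{O(1)}$ state neurons. If it is equivalent to a DFRTA with $M$ states, it also has one with $M^{r/(r+1)+o(1)}$ state neurons.

*Proof:* For the first bound use $s\le m$. For the second, apply Theorem 2 to the DFRTA, for which $s=1$ and $k\le M+1$. ∎

## IV. High-Order Network Stability Analysis

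We now prove Lemma 1, which completes the proofs of Theorems 1 and 2. The first step uses the classical telescoping representation of a function of an integer sum by threshold units; see [20].

*Proof of Lemma 1:* At $t=a(t_1,\dots,t_r)$, define for each unit $g$ and each $0\le j<Q$

$$y^+_{g,j}=[\,j\in Y_{g,a}\text{ and }S_{g,a}\ge j\,],\qquad y^-_{g,j}=[\,j\in Y_{g,a}\text{ and }S_{g,a}\ge j+1\,].$$

At $\bot$, put $y^+_{g,0}=\xi_g(\bot)$ and set the others to $0$. Add a signal $y_*$ that equals $1$ at all trees. Then, at all trees,

$$\xi_g=\sum_j(y^+_{g,j}-y^-_{g,j}). \tag{12}$$

This identity does not depend on $a$, and it gives assertion 2).

For a given $a$, each of these $2GQ+1$ signals equals $[V>0]$, where $V$ is one of $2(S_{g,a}-j)\pm1$, $-1$ and $1$. In every case the value of $V$ is odd. Substitute (12) into $V$, and multiply each monomial by $y_*$ of every child absent from it. Now every monomial has exactly one signal from each child. It arises from only one monomial of the original $V$, so its coefficient is an integer of absolute value at most $4Q$.

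Let $\Gamma$ be a positive integer, and make $4Q\Gamma$ copies of every signal. This gives $N=4Q\Gamma(2GQ+1)$ neurons with ideal values $y(t)$, and we set $X_\bot=y(\bot)$. To implement a monomial with coefficient $e$, choose $\Gamma|e|$ of its $(4Q\Gamma)^r$ copies and give them the weight $H\operatorname{sign}(e)$. All other weights are $0$, and all biases are $-H/2$. On ideal inputs, the argument of $\sigma$ is $H\Gamma V-H/2$.

Choose $\Gamma$ so that

$$H(\Gamma-1)\ge\ln(4rN^r)=\ln(1/\varepsilon). \tag{13}$$

The right side is $O(\log(GQ\Gamma))$, so some $\Gamma=O(\log(GQ))$ works. This gives the stated bound on $N$.

We prove assertion 1) by induction on the tree. It is trivial at $\bot$. Suppose that all signals of the children are within $2\varepsilon$ of their ideal values. Since they lie in $[0,1]$, each product in (2) is in error by at most $2r\varepsilon$. The argument of $\sigma$ is therefore in error by at most

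$$HN^r\cdot2r\varepsilon=H/2 .$$

*Case 1:* $V\ge1$. The argument is at least $H(\Gamma-1)$. By (13), the computed signal is at least $1-\varepsilon$.

*Case 2:* $V\le-1$. The argument is at most $-H\Gamma$, and the computed signal is at most $\varepsilon$.

In both cases the perturbation adds at most $\varepsilon$, which completes the induction. ∎

No condition links $H$ to the number of states. A smaller $H$ only increases the number of copies.

## V. Lower Bounds on the Network Size

The *size* of a network is the total number of its state neurons and threshold units. In this section, weights and biases are arbitrary reals, and the signals need not be close to $0$ or $1$. We count automata as in [2] and sign patterns layer by layer as in [3].

*Theorem 3:* Let $m\ge8$, $1\le s\le m$ and $0<\varepsilon\le1/2$. There is an automaton over four symbols, with degrees in $\{0,1\}$, at most $m$ states and width at most $s$, for which every encoding with tolerance $\varepsilon$ has size

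$$\Omega\!\left(\Big(\frac{s\,m^r}{\log m\,\log(m/\varepsilon)}\Big)^{1/(r+1)}\right).$$

For $s=1$, it can be chosen to be a DFRTA.

*Proof:* Let $2^d$ be the largest power of two not exceeding $m/4$, and $2^{d'}$ the largest not exceeding $\min\{s,2^d\}$. Besides $q_0$, take an *address* state for every binary word of length at most $d$ and a *flag* state for every binary word of length at most $d'$. The rules are as follows.

- A leaf symbol produces the empty address.
- A unary symbol $\eta\in\{0,1\}$ appends $\eta$ to an address shorter than $d$. It also deletes the first letter of a flag that begins with $\eta$.
- A symbol of rank $r$ sends each tuple of addresses of length $d$ to an arbitrarily chosen set of flags of length $d'$.

Only the empty flag is final. There are at most $m-1$ states, and the width is at most $s$. For $s=1$, adding a sink gives a DFRTA.

For each tuple of full addresses and each full flag, form the test tree that builds the addresses, applies the symbol of rank $r$, and spells the flag. There are $M=2^{rd+d'}\ge sm^r/8^{r+1}$ test trees, and our automata accept each of the $2^M$ subsets of them. These trees have at most $h=2d+2$ levels and $J=m^{O(1)}$ vertices in total.

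Suppose that all these automata have encodings of size at most $N$. We may assume $N\le m$, since otherwise the bound holds. Fix the numbers of state neurons and threshold units and the frontier vector, in one of at most $(N+1)^22^N$ ways. The layer (2) has at most $5N^{r+1}$ parameters. Consider the $\varepsilon$-run that rounds every signal down to a multiple of $\varepsilon$.

Recall that $e$ affine functions on $\mathbb R^n$ have at most $(2e+1)^n$ sign patterns. Once the rounded signals at all lower heights are fixed, the arguments of $\sigma$ at the next height are linear in the parameters. Each new rounded signal is determined by comparing its argument with at most $1/\varepsilon$ constants. So there are at most $(2JN/\varepsilon+1)^{5hN^{r+1}}$ assignments of signals to the test trees.

Next treat the threshold units in topological order, and finally compare the output with $1/2$. Each step involves at most $N+1$ parameters and contributes a factor of at most $(2J+1)^{N+1}$. Altogether,

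$$2^M\le(N+1)^2\,2^N\,(2JN/\varepsilon+1)^{5hN^{r+1}}(2J+1)^{(N+1)^2}.$$

Taking logarithms gives $M=O(N^{r+1}\log m\log(m/\varepsilon))$. ∎

*Corollary 2:* Fix bounds of order $m^{o(1)}$ on the width and on the number of binary digits of the degrees. Among $m$-state NFFRTAs of maximum rank $r$ that obey these bounds, the worst-case size of a smallest stable encoding is $m^{r/(r+1)+o(1)}$.

*Proof:* The upper bound is the last statement of Theorem 2. A stable encoding of size at most $m$ has tolerance $1/(4rm^r)$, so Theorem 3 with $s=1$ gives the lower bound. ∎

The additive term $k$ in Theorem 2 is also necessary for unrestricted real degrees. Let $k$ leaf symbols lead to a state of final degree $1$, with transition degrees that include $1$ and are linearly independent over $\mathbb Q$. Every output of a network of size $N$ is a subset sum of its at most $N$ output weights. Hence $N\ge k$.

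## VI. Conclusion

One neuron per state is not needed for a stable encoding in a single high-order layer. For fixed rank, and for width and precision $m^{o(1)}$, the worst-case size is $m^{r/(r+1)+o(1)}$. It is attained with weights in $\{-H,0,H\}$ for any prescribed $H>0$. Small nondeterminism can be handled without determinization. With a threshold output stage, the number of membership degrees affects the recursive layer only polylogarithmically.

The results are asymptotic, and we have not optimized the constants. For large width, the bound of Theorem 2 can exceed the elementary bound $mk$. The correct power of $s$ remains open, as does the question of whether $E(m)^C$ can be replaced by a polylogarithmic factor.
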